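# Root-n Estimation of Nonparametric Supply and Demand: A Game Between the Two Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Supply and demand is the basic structural equation model with feedback. Nonparametric curves are usually estimated from conditional moment restrictions, an ill-posed problem whose rates can be logarithmic. We show that the ill-posedness disappears when both equations are used together and the instrument is a tax independent of the shocks. The slopes of demand and supply form the saddle point of a strongly convex-concave game whose payoff is a plain expectation. Hence one tax, varying over an arbitrarily short interval, identifies both curves for every joint distribution of the shocks, with no completeness or rank condition. If the shocks satisfy a Poincaré inequality and the model is smooth enough, one pass of stochastic gradient descent-ascent estimates both curves pointwise at the rate $n^{-1/2}$. Randomly assigned prices would not permit this rate. With $d$ covariates and smoothness $s$, the rate is $n^{-s/(2s+d)}$ and is minimax optimal, so the endogenous variable adds no dimension. For shifters with unknown effects, we prove identification and stability when pass-through is nearly constant.

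## 1 Introduction

A structural equation model (SEM) expresses each observed variable through its causes and a shock. In the classical example, quantity $Q$ responds to price $P$ along a demand curve, and price responds to quantity along a supply curve:
$$Q=D(P,Z)+U_1,\qquad P=S(Q,Z)+\tau+U_2. \tag{1}$$
The functions $D$ and $S$ are unknown, $Z\in[0,1]^d$ holds covariates such as income and input prices, and $\tau$ is a tax. We allow $d=0$. The unobserved shocks $U=(U_1,U_2)$ may depend on each other.

The usual nonparametric method takes one equation at a time and solves $Af=b$, where $A$ is a conditional expectation operator. Liao et al. [14] turn such equations into min-max games and analyze stochastic gradient training. Supply and demand is their Example 2, motivated by predicting the effect of a tax. Their consistency theorem does not cover it, and they leave its stability open. Conditional moments alone give little stability: even for linear curves and Gaussian shocks, the best accuracy is logarithmic (Proposition 4.5).

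The problem changes when the tax is independent of the shocks and the equations are used jointly. In suitable coordinates, the textbook formula for tax pass-through is a strongly monotone function of the two slopes. We draw three conclusions.

**First**, one tax identifies both curves for every distribution of $U$. Under a Poincaré inequality, even their slopes are Lipschitz functions of the data distribution. **Second**, the slopes solve a game in which demand minimizes and supply maximizes. Stochastic gradient descent-ascent converges globally, with no closedness assumption or source condition. **Third**, the fitted curves attain the minimax rate $n^{-s/(2s+d)}$, which is $n^{-1/2}$ without covariates.

These results require independence, which is stronger than the mean independence in [14]. They also use the known coefficient on $\tau$. Section 4.2 gives a partial result without it.

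### 1.1 Examples

**Example 1 (Tax incidence).** Let $P$ be the price paid by buyers and $\tau$ a per-unit tax. For a percentage tax, let $P$ be the log price and $\tau=\log(1+\text{rate})$. The aim is to predict a large reform from small tax variation.

**Example 2 (Cost shocks).** An input used in known proportion to output shifts marginal cost exactly as a tax does. If the proportion is unknown, Theorem 4.1 leaves at most one pair of slopes for each candidate value.

**Example 3 (Feedback loops).** Model (1) also describes a two-variable negative feedback loop with additive noise and hidden confounding. Then $\tau$ is a randomized shift of one variable, and it reveals both mechanisms.

### 1.2 Related work

**Conditional moment methods.** Nonparametric instrumental regression relies on completeness [18] and can have logarithmic minimax rates [7]. Adversarial estimators are studied in [4, 9, 14, 24]. Full independence in a single equation still leads to an ill-posed integral equation [11]. Control functions avoid ill-posedness in triangular systems [19], but (1) is not triangular.

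**Simultaneous equations.** Zoutman, Gavrilova and Hopland [25] showed that one tax identifies both elasticities in a log-linear model. Theorem 4.1 is a nonparametric version of their result. For nonlinear curves, linear instrumental variables recover weighted average slopes [1]. Independence alone does not identify general nonlinear systems [3].

The closest nonparametric results are those of Matzkin [15, 16] and Berry and Haile [6]; see also [10]. They allow nonadditive shocks, but need a smooth shock density together with rank or support conditions. Most use one instrument per equation. Matzkin also treats one equation of interest with one instrument, and estimates structural derivatives by kernel methods at nonparametric rates. To our knowledge, identification of (1) for every shock distribution and root-$n$ estimation of its curves are both new.

**Techniques.** The pass-through formula is classical [23]. Our integration by parts is that of average derivative estimation [21]. That shifts in a distribution reveal conditional average responses is shown in [12]. Root-$n$ estimation of a function through its derivative also occurs in transformation models [8, 13]. We use iterate averaging [20] and an interpolation argument from elliptic regularity theory [17].

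### 1.3 Notations

Write $X=(Q,P,Z)$, and let $O=(X,\tau)$ be one observation. For a pair of functions $v=(v_1,v_2)$, put
$$v(X)=\big(v_1(P,Z),\,v_2(Q,Z)\big),\qquad \mathcal Iv(X)=\int_0^Pv_1(p,Z)\,dp+\int_0^Qv_2(q,Z)\,dq .$$
The Hölder norm of order $s>0$ is $\|\cdot\|_{C^s}$. Positive constants $C,c$ depend only on $d$ and the parameters $\kappa,M,s$ below. Constants $C_\kappa$ depend only on $\kappa$ and $d$. We write $x\asymp y$ if $cy\le x\le Cy$. Statements about the algorithm hold for all $n\ge C$.

## 2 Adversarial supply and demand

### 2.1 Problem setup

Fix $\kappa\in(0,1/2]$.

**Assumption 1 (Slopes).** The functions $D,S$ are $C^1$ on $\mathbb R\times[0,1]^d$. Both $-\partial_pD$ and $\partial_qS$ lie in $[\kappa,1/\kappa]$, and $|\nabla_zD|,|\nabla_zS|\le1/\kappa$.

**Assumption 2 (Exogeneity).** The variables $\tau$, $Z$ and $U$ are mutually independent.

The map $p\mapsto p-S(D(p,z)+u_1,z)$ has derivative at least one. So each tax $t$ gives a unique equilibrium $(P_t,Q_t)$, which is $C^1$ and Lipschitz in $(t,u,z)$. Additive constants can be moved into $U$. Our targets are therefore the slopes and the differences $D(p,z)-D(0,z)$ and $S(q,z)-S(0,z)$.

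Parametrize the slopes by $\theta^*=(a^*,b^*)$, where
$$a^*=-\log(-\partial_pD),\qquad b^*=\partial_qS .$$
Then $\theta^*(X)$ lies in $K_0=[\log\kappa,-\log\kappa]\times[\kappa,1/\kappa]$. Let $K$ be the same box with $\kappa/2$ in place of $\kappa$, and let $\Pi$ be the projection onto $K$.

### 2.2 Saddle-point formulation

Differentiating (1) in the tax gives
$$\partial_t(P_t,Q_t)=F\big(\theta^*(Q_t,P_t,Z)\big),\qquad F(a,b)=\Big(\frac{e^a}{e^a+b},\ \frac{-1}{e^a+b}\Big). \tag{2}$$
The first coordinate is the *pass-through rate*. The Jacobian is
$$\nabla F(a,b)=\frac1{(e^a+b)^2}\begin{pmatrix}e^ab&-e^a\\ e^a&1\end{pmatrix}.$$
The off-diagonal entries cancel in the quadratic form. Hence there are $0<\gamma\le1\le\Lambda$, depending only on $\kappa$, such that
$$y\cdot\nabla F(x)y\ge\gamma|y|^2,\qquad\|\nabla F(x)\|\le\Lambda\qquad(x\in K,\ y\in\mathbb R^2). \tag{3}$$
Outside $K$ we redefine $F(x)=F(\Pi x)+(\Lambda^2/\gamma)(x-\Pi x)$. This Lipschitz extension will replace a projection step.

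**Lemma 2.1.** For $x\in\mathbb R^2$, $x^*\in K_0$ and $y=x-x^*$,
$$(F(x)-F(x^*))\cdot y\ge\gamma|y|^2/4,$$
$$|F(x)-F(x^*)-\nabla F(x^*)y|+|x-\Pi x|\le C\min(|y|,|y|^2).$$

Each market is seen at only one tax, so the derivative in (2) is not observed. Integration by parts removes it. Suppose $\mathbb E|U|<\infty$ and $\tau$ has a positive density $f$ on some interval. After a change of origin and units, this interval is $[-1,1]$. Let $w$ be the probability density proportional to $(1-t^2)_+^m$, with $m=\lceil4s+2d+2\rceil$. Let $\mu$ be the law of $X$ when the tax is drawn from $w$, and put $\|v\|_\mu^2=\mathbb E_\mu|v(X)|^2$.

Our game is $\min_a\max_b\phi(a,b)$ over pairs with values in $K$, where
$$\phi(a,b)=\mathbb E\left[\frac{w(\tau)\log\big(e^{a(P,Z)}+b(Q,Z)\big)+w'(\tau)\,\mathcal I(a,-b)(X)}{f(\tau)}\right]. \tag{4}$$
The integrand is zero when $|\tau|>1$. A one-sample version of $(\partial_a\phi,-\partial_b\phi)$ at $\theta=(a,b)$, in direction $v$, is
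$$G(\theta,v;O)=\frac{w(\tau)\,F(\theta(X))\cdot v(X)+w'(\tau)\,\mathcal Iv(X)}{f(\tau)} .$$

**Lemma 2.2.** For bounded $\theta$ and $v$,
$$\mathbb E\,G(\theta,v;O)=\mathbb E_\mu\big[\big(F(\theta(X))-F(\theta^*(X))\big)\cdot v(X)\big]. \tag{5}$$
The pair $\theta^*$ is a saddle point of (4), and $\phi(a,b^*)-\phi(a^*,b)\ge\frac\gamma2\|\theta-\theta^*\|_\mu^2$ for every feasible $\theta=(a,b)$.

In [14] the maximizer is an auxiliary test function. Here both players are structural functions.

## 3 Parametrization

### 3.1 The two players

Take two copies of $[-L,L)\times[0,1]^d$, one for $(p,z)$ and one for $(q,z)$, with $L=\lceil\log^2n\rceil$. Partition each into cubes of side $h$, called *cells*. We regard a pair $v$ as one function on the union of the two copies, and $\int$ without limits denotes the Lebesgue integral over this union.

Let $\mathcal V$ consist of the functions that are polynomials of degree at most $\lceil s\rceil-1$ on each cell and vanish elsewhere. For $d=0$, each player is a two-layer network with frozen hidden units $(x-\text{knot})_+^j$. If also $s\le1$, the fitted curves are ReLU networks.

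### 3.2 Algorithm

We use $3n$ independent observations, each once. Given a step size $\eta$, set $\lambda=\eta h^{-d-1}\log n$.

A pilot block of $n$ observations supplies two quantities.

- The density estimate $\hat f$ is the orthogonal series estimator on $[-1,1]$, using piecewise polynomials of the same degree and mesh. Define $\hat G$ by replacing $f$ in $G$ with $\max(\hat f,1/\log n)$.
- For a price cell $J$, the weight $\hat\nu(J)$ is $\lambda h^{d+1}$ plus the pilot average of $w(\tau)1\{(P,Z)\in J\}$. Quantity cells use $(Q,Z)$.

Put $\langle v,v'\rangle_*=\sum_J\hat\nu(J)h^{-d-1}\int_Jvv'$. Start from $\theta_1\equiv(0,1)$. On the remaining observations $O_1,\dots,O_{2n}$, run
$$\theta_{i+1}=\theta_i-\eta g_i,\qquad \langle g_i,v\rangle_*=\hat G(\theta_i,v;O_i)+\lambda\!\int(\theta_i-\theta_1)v\quad\text{for all }v\in\mathcal V, \tag{Algorithm 1}$$
where $g_i\in\mathcal V$. In a cellwise Legendre basis this is gradient descent-ascent with a diagonal preconditioner. Each step costs $O(\dim\mathcal V)$ operations.

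Let $\bar\theta=n^{-1}\sum_{i=n+1}^{2n}\theta_i$ and $\hat\theta=(\hat a,\hat b)=\Pi\bar\theta$. The outputs are
$$\hat D(p,z)=-\int_0^pe^{-\hat a(x,z)}dx,\qquad\hat S(q,z)=\int_0^q\hat b(x,z)\,dx .$$

## 4 Main results

**Theorem 4.1 (Identification).** Let two models satisfy Assumptions 1 and 2 and give the same law of $O$. Let $t_0$ be an accumulation point of the support of $\tau$, and let $z$ lie in the support of $Z$. Given $(\tau,Z)=(t_0,z)$, the demand slopes of the two models agree on the support of $P$, and their supply slopes agree on the support of $Q$.

The shocks need no density and no moments. If they have full support, both curves are identified on the whole line, up to their intercepts.

Some condition on the support of the tax is necessary. If $\tau$ is integer-valued, $D(p)=-p$ and $S(q)=q$, then $P=P_0+\tau/2$. Adding a small multiple of $\sin(4\pi p)$ to $D$ changes the shock by a function of $U$ alone, and so gives an equivalent model.

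For quantitative results, call $p$ a *central price* at $z$ if, given $Z=z$, both $\{P_0\le p\}$ and $\{P_0\ge p\}$ have probability at least $1/M$. Define central quantities in the same way.

**Assumption 3 (Design).** On $[-1,1]$, $f\ge1/M$ and $\|f\|_{C^s}\le M$. The density of $Z$ lies in $[\kappa,1/\kappa]$.

**Assumption 4 (Shocks).** For all Lipschitz $C^1$ functions $g$, $\operatorname{Var}g(U)\le M\,\mathbb E|\nabla g(U)|^2$. Zero is a central price and a central quantity at every $z$.

**Assumption 5 (Smoothness).** $\|\partial_pD\|_{C^s}\le M$ and $\|\partial_qS\|_{C^s}\le M$.

The Poincaré inequality in Assumption 4 holds, with some constant, for log-concave laws, their bounded perturbations and their Lipschitz images [2].

**Theorem 4.2 (Well-posedness).** Let two models satisfy Assumptions 1–4 with the same law of $(\tau,Z)$. Let their slopes be $\theta^*$ and $\tilde\theta$, and let $d_H$ be the Hellinger distance between their laws of $O$. Then $\|\tilde\theta-\theta^*\|_\mu\le Cd_H$.

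**Theorem 4.3 (Global convergence).** Under Assumptions 1–5, take $1/h=\lceil n^{1/(2s+d+1)}\rceil$ and $\eta=n^{-1}\log^2n$. For every $s>0$,
$$\mathbb E\|\hat\theta-\theta^*\|_\mu^2\le C\,n^{-2s/(2s+d+1)}\log^5n .$$

Up to logarithms, the slopes are learned at the rate of a regression in which they are observed directly with noise.

### 4.1 Rates for the curves

**Theorem 4.4 (Pointwise rate).** There is a threshold $s_0$, depending only on $\kappa$ and $d$, with the following property. Let Assumptions 1–5 hold with $s>s_0$. Take $1/h=\lceil n^{1/(2s+d)}\rceil$ and $\eta=(nh^{d+2})^{-1}$. For every $z$, central price $p$ and central quantity $q$,
$$\mathbb E\big|\hat D(p,z)-D(p,z)+D(0,z)\big|+\mathbb E\big|\hat S(q,z)-S(q,z)+S(0,z)\big|\le C\,n^{-s/(2s+d)} .$$
For $d=0$ the rate is $n^{-1/2}$.

The threshold $s_0$ does not depend on the shock distribution, but it may be large. Suppose $d=0$ and the copula density of $(Q,P)$ under $\mu$ lies in $L^{2+\beta}$ for some $\beta>0$. Then $s>3$ suffices, with $C$ depending also on $\beta$ and that norm (Appendix B.4).

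The same rate holds for policy predictions. Consider a market at central $(q,p)$ and a tax change of any size that moves it to central $(q',p')$. Predict $(q',p')$ by passing the fitted curves through $(q,p)$. The prediction errors solve a $2\times2$ linear system with bounded coefficients and determinant at least one. Its right side consists of the curve errors at $p,p',q,q'$.

The next result shows that the rate is optimal and that independence is essential. The *Gaussian linear model* has $D=-p$, $S=q$, $U\sim N(0,I_2)$, $\tau$ uniform on $[-1,1]$ and $Z$ uniform.

**Proposition 4.5 (Lower bounds).** Let $s\ge1$ and let $M$ be sufficiently large.

1. Under Assumptions 1–5, over models in which $1$ is a central price, every estimator of $D(1,z)-D(0,z)$ has worst-case mean absolute error at least $cn^{-s/(2s+d)}$.
2. Let $d=0$, keep Assumptions 1, 3 and 5, and require of the shocks only that $\mathbb E[U\mid\tau]=0$. The minimax error for $D(1)-D(0)$ is then at least $c(\log n)^{-(s+1)/2}$. Any confidence interval with uniform coverage $0.9$ has expected length of at least this order at the Gaussian linear model itself.

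For comparison, suppose $d=0$ and an experimenter assigns prices at random. Estimating $D$ is then ordinary regression, with minimax rate $n^{-(s+1)/(2s+3)}$ [22]. Equilibrium data do better because the slope of demand affects the distribution of the price itself.

### 4.2 Shifters with unknown effects

Now consider the equations of Example 2 in [14], with no tax:
$$Q=D(P,I)+U_1,\qquad P=S(Q,W)+U_2,\qquad U\text{ independent of }(I,W).$$
Assume $D,S$ are $C^1$ and that $-\partial_pD$, $\partial_qS$, $\partial_ID$ and $\partial_WS$ lie in $[\kappa,1/\kappa]$. Condition on an interior point of the support of $(I,W)$.

The curves determine the four responses $\partial_IP,\partial_IQ,\partial_WP,\partial_WQ$ as functions of $(Q,P)$. Mark with tildes the responses of a second pair of curves obeying the same bounds, and define the residual
$$\mathcal R=\sum_{Y\in\{P,Q\}}\ \sum_{V\in\{I,W\}}\big\|\mathbb E[\partial_VY-\widetilde{\partial_VY}\mid Y]\big\|_{L^2}.$$

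**Theorem 4.6 (Stability without a tax).** There is $\epsilon_0>0$, depending only on $\kappa$, with the following property. If the pass-through rate of either pair of curves stays within $\epsilon_0$ of a constant, then for every shock distribution,
$$\|\theta^*(X)-\tilde\theta(X)\|_{L^2}\le C_\kappa\mathcal R .$$
If the two models give the same law of the observables, then $\mathcal R=0$.

We do not prove an estimation rate in this setting.

## 5 Proof sketch

### 5.1 Regularity supplied by the tax

The shock distribution may be singular, but varying the tax spreads out each market's price and quantity. This supplies all the distributional regularity we need.

**Lemma 5.1.** Under Assumptions 1–4, central points have absolute value at most $C$. Under $\mu$, the conditional densities of $P$ and $Q$ given $Z$ are at least $c$ within distance $c$ of a central point. Moreover, $\mu(|P|+|Q|>x)\le Ce^{-cx}$. For bounded $v$ and any $\theta$ with values in $K$,
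$$\mathbb E\,G(\theta,v;O)^2\le C\|v\|_\mu^2. \tag{6}$$

On the price copy, let $\nu$ be the law of $(P,Z)$ under $\mu$ plus $\lambda$ times Lebesgue measure. Define it likewise on the quantity copy. Write $\|\cdot\|_r$ for the norm of $L^r(\nu)$, and set
$$[v]_J^2=\frac1{\nu(J)}\int_Jv^2d\nu,\qquad\|v\|_{(r)}^r=\sum_J\nu(J)[v]_J^r,\qquad\|v\|_{(\infty)}=\max_J[v]_J .$$
Let $1_J(X)$ indicate that $(P,Z)\in J$ or $(Q,Z)\in J$, according to the type of $J$.

**Lemma 5.2.** Under either tuning, the density of $\nu$ varies by at most a factor $C_\kappa$ on each cell. Consequently $\sup_J|v|\le C[v]_J$ for $v\in\mathcal V$, and $\nu(J)\asymp h^{d+1}$ if $J$ contains a central point. Also, for $v\in\mathcal V$,
$$\mathbb E_\mu\big[1_J(X)|v(X)|^2\big]\le C_\kappa\,\nu(J)\|v\|_{(\infty)}^2. \tag{7}$$

### 5.2 Convergence analysis

By (5) and Lemma 2.1, the iterates contract in mean square until their error reaches a level $\varepsilon$ slightly above $n^{-1/2}$. A point on a curve is, to first order, a linear functional $\ell$ of the slopes. To study it, we linearize the game:
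$$H(v,\psi)=\mathbb E_\mu\big[\big(\nabla F(\theta^*(X))v(X)\big)\cdot\psi(X)\big]+\lambda\int v\psi .$$
We then test the averaged updates against the $\psi$ for which $H(\cdot,\psi)=\ell$.

An $L^2$ bound on $\psi$ controls the nonlinear remainder only by $\varepsilon$, which is too large. An $L^r$ bound with $r>2$ gives $\varepsilon^{2-2/r}$, which suffices. Define $T:\mathcal V\to\mathcal V$ by $\langle v,T\psi\rangle_{L^2(\nu)}=H(v,\psi)$.

**Lemma 5.3 (Higher integrability).** There is $r>2$, depending only on $\kappa$ and $d$, such that $T^{-1}$ has norm at most $C_\kappa$ for both $\|\cdot\|_2$ and $\|\cdot\|_{(r)}$.

The cellwise norms make $r$ independent of the polynomial degree. We may therefore take $s_0=(3d+3)r/(r-2)$.

## 6 Conclusions

With an independent tax, nonparametric supply and demand is a well-posed problem, and its curves can be estimated as if price were not an argument. Open questions include the least smoothness needed for this rate, markets with several goods, and shifters with unknown effects under arbitrary pass-through.

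## Broader Impact

Small tax experiments could inform large reforms. Such extrapolation relies on additive shocks, competitive equilibrium and an exogenous tax. These conditions should be checked before the estimates guide policy.

## Appendix A: Proofs of lemmas

### A.1 Proof of Lemma 2.1

Write $y=y_1+y_2$, with $y_1=\Pi x-x^*$ and $y_2=x-\Pi x$. Convexity of $K$ gives $y_1\cdot y_2\ge0$. By (3),
$$(F(x)-F(x^*))\cdot y\ge\gamma|y_1|^2-\Lambda|y_1||y_2|+\frac{\Lambda^2}\gamma|y_2|^2\ge\frac\gamma2\big(|y_1|^2+|y_2|^2\big)\ge\frac\gamma4|y|^2 .$$
If $|y|\le\kappa/2$, then $x\in K$ and the second claim is Taylor's theorem. Otherwise it follows from the Lipschitz property of $F$. ∎

### A.2 Proof of Lemma 2.2

Fix $(U,Z)$ and put $X_t=(Q_t,P_t,Z)$. By (2), $t\mapsto\mathcal Iv(X_t)$ is Lipschitz, with derivative $F(\theta^*(X_t))\cdot v(X_t)$ almost everywhere. Since $w(\pm1)=0$, integration by parts and independence give
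$$\mathbb E\big[w'(\tau)\mathcal Iv(X)/f(\tau)\big]=-\mathbb E_\mu\big[F(\theta^*(X))\cdot v(X)\big].$$
This proves (5). It also shows that $\phi(\theta)-\phi(\theta^*)$ is the $\mu$-mean of the first-order Taylor remainder of $\log(e^a+b)$ at $\theta^*(X)$. By (3), this function is $\gamma$-strongly convex in $a$ and $\gamma$-strongly concave in $b$ on $K$. The remaining claims follow. ∎

### A.3 Proof of Lemma 5.1

The taxes that produce price $p$ and quantity $q$ are, respectively,
$$\sigma_1(p,z,u)=p-S(D(p,z)+u_1,z)-u_2,\qquad\sigma_2(q,z,u)=D^{-1}(q-u_1,z)-S(q,z)-u_2 .$$
Each is $C_\kappa$-Lipschitz. Its derivative in the first argument has absolute value in $[\kappa,2\kappa^{-2}]$. So the conditional densities of $P$ and $Q$ under $\mu$ are within a factor $C_\kappa$ of
$$\rho_j(x,z)=\mathbb E\,w(\sigma_j(x,z,U)),\qquad j=1,2. \tag{8}$$
Since $w^{1/m}$ is Lipschitz, Minkowski's inequality shows that $\rho_j^{1/m}$ is Lipschitz.

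Condition on $Z=z$ and consider $P$; the argument for $Q$ is identical. The density $w$ is log-concave, so it satisfies a Poincaré inequality. Such inequalities pass to products and Lipschitz images, and imply exponential concentration about the mean [2]. Thus, for Lipschitz $g$,
$$\operatorname{Var}_\mu g(P)\le C\,\mathbb E_\mu g'(P)^2. \tag{9}$$

Because $P_t$ is monotone in $t$ and $w$ is symmetric, a central point has mass at least $1/(2M)$ on each side. Every central point, including zero, is therefore within $C$ of the mean. This proves the bound on central points and the tail bound.

Suppose $x$ is central and $\rho_1(x,z)\le\zeta^m$ for some $\zeta>0$. The density is then at most $C\zeta^m$ on $[x,x+\zeta]$. Apply (9) to the function that rises linearly from $0$ to $1$ on this interval and is constant on either side:
$$\frac1{2M}\Big(\frac1{2M}-C\zeta^{m+1}\Big)\le C\zeta^{m-1}.$$
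Hence $\zeta\ge c$. The Lipschitz property extends the lower bound to a neighborhood of $x$.

Now let $g(0)=0$. Averaging $|\mathbb E_\mu g|\le|g(x)-\mathbb E_\mu g|+\int_0^x|g'|$ over $x\in[0,c]$ and using (9) gives $\mathbb E_\mu g^2\le C\,\mathbb E_\mu g'^2$. Integrating over $z$, we obtain $\mathbb E_\mu(\mathcal Iv)^2\le C\|v\|_\mu^2$. Since $w^2+w'^2\le Cw$ and $f\ge1/M$, this proves (6). ∎

### A.4 Proof of Lemma 5.2

Both tunings have $h^m\le n^{-2}$ and $\lambda\ge1/n$. For $|t-t'|\le C_\kappa h$ and large $n$,
$$w(t')\le\big(w(t)^{1/m}+Ch\big)^m\le2w(t)+Ch^m\le2w(t)+\lambda. \tag{10}$$
By (8), the density of $\nu$ on a cell is therefore within a factor $C_\kappa$ of the value of $\rho_j+\lambda$ at any point of that cell. The two consequences follow from equivalence of norms on polynomials and Lemma 5.1.

For (7), let $J$ be a price cell with center $(p_0,z_0)$. The contribution of $v_1$ is at most $\nu(J)[v]_J^2$.

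For $v_2$, fix $U=u$ and put $t_0=\sigma_1(p_0,z_0,u)$. If $(P_t,z)\in J$, then $|t-t_0|\le C_\kappa h$. Since $Q_t=D(P_t,z)+u_1$, the point $(Q_t,z)$ also lies in a set that meets at most $C_\kappa$ cells. Apply (10) and change variables from $t$ to $q$:
$$\mathbb E_\mu\big[1_J(X)v_2(Q,Z)^2\mid U=u\big]\le C_\kappa\big(w(t_0)+\lambda\big)h^{d+1}\|v\|_{(\infty)}^2 .$$
Averaging over $u$ replaces $w(t_0)$ by $\rho_1(p_0,z_0)$, which gives (7). Quantity cells are treated in the same way, using $P_t=D^{-1}(Q_t-u_1,z)$. ∎

### A.5 Proof of Lemma 5.3

By (3), $H(\psi,\psi)\ge\gamma\|\psi\|_2^2$ and $\|T\psi\|_2\le\Lambda\|\psi\|_2$. So $B=\mathrm{Id}-(\gamma/\Lambda^2)T$ has $L^2$ norm at most $(1-\gamma^2/\Lambda^2)^{1/2}<1$.

Take $v=(T\psi)1_J$. Cauchy–Schwarz and (7) give
$$\nu(J)[T\psi]_J^2=H(v,\psi)\le C_\kappa\nu(J)[T\psi]_J\|\psi\|_{(\infty)} .$$
Thus $B$ has norm at most $C_\kappa$ for $\|\cdot\|_{(\infty)}$.

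The norms $\|\cdot\|_{(r)}$ are weighted $\ell^r$ norms of Euclidean vectors, and $\|\cdot\|_{(2)}=\|\cdot\|_2$. Complexification preserves the $L^2$ operator norm and at most doubles the other one. The vector-valued Riesz–Thorin theorem [5, Theorem 5.1.2] bounds the $(r)$-norm of $B$ by
$$(1-\gamma^2/\Lambda^2)^{1/r}C_\kappa^{1-2/r}.$$
This is below one for $r$ close enough to $2$. The Neumann series for $(\mathrm{Id}-B)^{-1}$ proves both bounds. ∎

## Appendix B: Proofs of theorems

### B.1 Proof of Theorem 4.1

The equilibrium law is weakly continuous in $(t,z)$. So the two models have the same equilibrium law at every point of the support of $(\tau,Z)$. Fix $z$.

For bounded continuous $v_1$, Fubini's theorem gives
$$\mathbb E\int_{P_{t_0}}^{P_t}v_1(p)\,dp=\int_{\mathbb R}v_1(p)\big[\mathbb P(P_{t_0}\le p)-\mathbb P(P_t\le p)\big]dp .$$
No moments are needed, because $|P_t-P_{t_0}|\le|t-t_0|$. The right side is the same in both models.

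Divide by $t-t_0$ and let $t\to t_0$ within the support of $\tau$. By dominated convergence, $\mathbb E[v_1(P_t)\partial_tP_t]$ at $t_0$ is the same in both models. The same holds for $Q$. By (2), under the common law at $(t_0,z)$,
$$\mathbb E\big[\big(F(\tilde\theta(X))-F(\theta^*(X))\big)\cdot v(X)\big]=0$$
for every bounded continuous pair $v$. Take $v=\tilde\theta-\theta^*$. Then (3) gives $v(X)=0$ almost surely, and continuity finishes the proof. ∎

### B.2 Proof of Theorem 4.2

Let $v=\tilde\theta-\theta^*$ and $G=G(\tilde\theta,v;O)$. By (3) and (5), $\mathbb EG\ge\gamma\|v\|_\mu^2$ and $\tilde{\mathbb E}G=0$. Cauchy–Schwarz and (6) give
$$\gamma\|v\|_\mu^2\le Cd_H\big(\mathbb EG^2+\tilde{\mathbb E}G^2\big)^{1/2}\le Cd_H\big(\|v\|_\mu+\|v\|_{\tilde\mu}\big).$$
Exchange the two models and add the two inequalities. ∎

### B.3 Proof of Theorem 4.3

This argument covers both tunings. Put $\varepsilon^2=\lambda L+h^{2s}$, which tends to zero.

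*The pilot block.* We have $n\lambda h^{d+1}\ge\log^3n$. Apply Bernstein's inequality to each cell count and each coefficient of $\hat f$, and use $\|\mathbb E\hat f-f\|_\infty\le Ch^s$. With probability at least $1-n^{-2}$,
$$\hat\nu(J)\asymp\nu(J)\ \text{ for all }J,\qquad\|\hat f-f\|_\infty\le C\varepsilon .$$
Call this event $\mathcal E$. Its complement is negligible because $\hat\theta$ is bounded. On $\mathcal E$, Lemma 5.2 gives $\|\cdot\|_*\asymp\|\cdot\|_2$. Also $\hat G=\omega(\tau)G$, where $\omega=f/\hat f$ and $|\omega-1|\le C\varepsilon$. Condition on a pilot block in $\mathcal E$.

*Approximation.* Cellwise Taylor expansion gives $\theta^\circ\in\theta_1+\mathcal V$ with $|\theta^\circ-\theta^*|\le Ch^s$ on the cells. Elsewhere the difference is bounded, and by Lemma 5.1 that region has $\mu$-probability at most $n^{-4}$. So $\|\theta^\circ-\theta^*\|_\mu\le C\varepsilon$. Put $e_i=\theta_i-\theta^\circ\in\mathcal V$, and let $\mathbb E_i$ denote expectation given the past.

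*Drift.* By (5) and Lemma 2.1,
$$\mathbb E_iG(\theta_i,e_i;O_i)\ge\tfrac\gamma4\|\theta_i-\theta^*\|_\mu^2-C\varepsilon\|\theta_i-\theta^*\|_\mu\ge c\|e_i\|_\mu^2-C\varepsilon^2 .$$
By (6) and the Lipschitz property of $F$, the factor $\omega$ changes the left side by at most $C\varepsilon(1+\|e_i\|_2)\|e_i\|_2$. Also, $\lambda\int(\theta_i-\theta_1)e_i\ge\frac\lambda2\int e_i^2-C\lambda L$. Therefore
$$\mathbb E_i\langle g_i,e_i\rangle_*\ge c\|e_i\|_*^2-C\varepsilon^2 .$$

*Second moment.* Let $(v^j)$ be an $L^2(\nu)$-orthonormal basis of $\mathcal V$, with each element supported in one cell. By (6) and Lemma 5.2,
$$\sum_j\mathbb E\,G(\theta^*,v^j;O)^2\le\frac{CL}{h^{d+1}},\qquad\sum_j|v^j(X)|^2\le\frac C{\lambda h^{d+1}} .$$
The second bound controls $G(\theta_i,\cdot)-G(\theta^*,\cdot)$, because $F$ is Lipschitz. The $\lambda$ term in the update has squared dual norm at most $C(\|e_i\|_2^2+\lambda L)$. Since $\lambda h^{d+1}=\eta\log n$, these bounds give
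$$\eta\,\mathbb E_i\|g_i\|_*^2\le C\big(\|e_i\|_*^2+\varepsilon^2\big)/\log n .$$

*Recursion.* Expanding $\|e_i-\eta g_i\|_*^2$ gives
$$\mathbb E_i\|e_{i+1}\|_*^2\le(1-c\eta)\|e_i\|_*^2+C\eta\varepsilon^2 .$$
We have $\|e_1\|_*\le C$ and $\eta n\ge\log^2n$. Hence, for $i>n$,
$$\mathbb E\|e_i\|_2^2+\mathbb E\|\theta_i-\theta^*\|_\mu^2\le C\varepsilon^2. \tag{11}$$
Averaging and projecting onto $K$ preserve the bound on the distance to $\theta^*$. Substituting the tuning proves the theorem. ∎

### B.4 Proof of Theorem 4.4

Take $r$ from Lemma 5.3 and $s_0=(3d+3)r/(r-2)$. Put
$$\delta=(nh^d)^{-1/2}\asymp h^s,\qquad\Delta=\varepsilon^{2-2/r}h^{-d}.$$
Under this tuning, $\varepsilon^2\asymp n^{-1}h^{-2d-3}\log^3n$. Since $s>s_0$,
$$\Delta\le Cn^{-1+1/r}h^{-3d-3}\log^3n=o(n^{-1/2}).$$
Below, $O(x)$ denotes a term whose expected absolute value on $\mathcal E$ is at most $Cx$. A bar denotes the average over $n<i\le2n$.

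**Step 1: reduction to a linear functional.** Let $\ell(v)=\int_0^pe^{-a^*(x,z)}v_1(x,z)\,dx$. The segment of integration consists of central points. It meets at most $C/h$ cells, each with $\nu(J)\asymp h^{d+1}$. Taylor's theorem, Lemma 5.2 and (11) give
$$\hat D(p,z)-D(p,z)+D(0,z)=\ell(\bar e)+O(h^s+h^{-d}\varepsilon^2).$$
The projection $\Pi$ contributes only to the quadratic remainder, as in Lemma 2.1. For supply, use $\ell(v)=\int_0^qv_2(x,z)\,dx$. In both cases it remains to prove $\ell(\bar e)=O(\delta)$.

**Step 2: the test function.** Let $g\in\mathcal V$ represent $\ell$ in $L^2(\nu)$. For $v$ supported in one of the cells above, $|\ell(v)|\le Ch[v]_J$. So $[g]_J\le Ch^{-d}$ on those cells, and $g=0$ elsewhere.

Put $\psi=T^{-1}g$. This function is deterministic, and $H(v,\psi)=\ell(v)$ on $\mathcal V$. The form $H$ does not couple different covariate cubes. So $\psi$ is supported over the cube containing $z$, a set of $\nu$-measure at most $Ch^d$. Lemmas 5.2 and 5.3 and Cauchy–Schwarz give
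$$\|\psi\|_2\le Ch^{-d/2},\qquad\|\psi\|_r\le Ch^{-d},\qquad\|\psi\|_1\le C. \tag{12}$$

**Step 3: averaging the updates.** Let $G_i=G(\theta^*,\psi;O_i)$ and
$$Y_i=\frac{w(\tau_i)}{f(\tau_i)}\big(F(\theta_i(X_i))-F(\theta^*(X_i))\big)\cdot\psi(X_i).$$
Summing Algorithm 1 against $\psi$ gives
$$\frac{\langle e_{n+1}-e_{2n+1},\psi\rangle_*}{\eta n}=\frac1n\sum_{i=n+1}^{2n}\Big[\omega(\tau_i)G_i+\omega(\tau_i)Y_i+\lambda\int(\theta_i-\theta_1)\psi\Big]. \tag{13}$$
By (11) and (12), the left side is $O(\delta h^{1/2}\log^{3/2}n)$.

**Step 4: sampling noise.** Given the pilot block, the variables $\omega(\tau_i)G_i$ are i.i.d. with variance at most $Ch^{-d}$. Their average is within $O(\delta)$ of their mean.

To bound that mean, let $\chi(t)=\mathbb E[G_i\mid\tau_i=t]$. By (6), (12) and the support of $\psi$, we have $\int_{-1}^1\chi^2\le Ch^{-d}$ and $\int_{-1}^1|\chi|\le C$. Since $\mathbb EG_i=0$, the mean is
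$$\int_{-1}^1(\omega-1)f\chi=\int_{-1}^1(f-\hat f)\chi+O(\varepsilon^2).$$
The last integral has bias at most $Ch^s$. Its random part is a centered pilot average of the orthogonal projection of $\chi$, so its variance is at most $Ch^{-d}/n$. Thus the first term on the right of (13) is $O(\delta)$.

**Step 5: the nonlinear term.** Let $y_i=|\theta_i(X)-\theta^*(X)|$. For $r'=r/(r-1)\in[1,2]$ we have $\min(y,y^2)^{r'}\le y^2$. Hölder's and Jensen's inequalities, with (11) and (12), give
$$\mathbb E\,\mathbb E_\mu\big[\min(y_i,y_i^2)|\psi(X)|\big]\le C\Delta,\qquad\mathbb E\,\mathbb E_\mu\big[\min(1,y_i^2)|\psi(X)|^2\big]\le C\varepsilon^{2-4/r}h^{-2d}. \tag{14}$$

Replacing $\omega(\tau_i)Y_i$ by $Y_i$ costs $O(\varepsilon^2h^{-d/2})=O(\Delta)$.

Next split $Y_i$ according to $F(x)=F(\Pi x)+(\Lambda^2/\gamma)(x-\Pi x)$. The part containing $x-\Pi x$ and its conditional mean are $O(\Delta)$, by Lemma 2.1 and the first bound in (14). The other part is at most $Cw(\tau_i)\min(1,y_i)|\psi|$ at $X_i$. By orthogonality of martingale differences and the second bound in (14), its centered average is $O(n^{-1/2}\varepsilon^{1-2/r}h^{-d})=O(\Delta)$. So we may replace $Y_i$ in (13) by $\mathbb E_iY_i$.

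Finally, Lemma 2.1 and (14) give
$$\mathbb E_iY_i+\lambda\!\int(\theta_i-\theta_1)\psi=H(e_i,\psi)+\mathbb E_\mu\big[\big(\nabla F(\theta^*)(\theta^\circ-\theta^*)\big)\cdot\psi\big]+\lambda\!\int(\theta^\circ-\theta_1)\psi+O(\Delta).$$
The second term on the right is at most $Ch^s\|\psi\|_1+Cn^{-2}\|\psi\|_2\le C\delta$ in absolute value. The third is at most $C(\lambda L)^{1-1/r}\|\psi\|_r\le C\Delta$. Since $H(e_i,\psi)=\ell(e_i)$, equation (13) yields $\ell(\bar e)=O(\delta)$. ∎

**The case $s>3$.** Let $d=0$ and let the copula density lie in $L^{2+\beta}$. By Cauchy–Schwarz and Jensen, the conditional expectation operators between $P$ and $Q$ map $L^2$ to $L^{2+\beta}$. They are also contractions on $L^\infty$. By Riesz–Thorin, they map $L^r$ to $L^{r(1+\beta/2)}$ for every $r\ge2$.

For a price cell $J$, take $v=\psi1_J$ in $H(v,\psi)=\ell(v)$. This gives
$$[\psi]_J\le C[g]_J+C\Big(\nu(J)^{-1}\,\mathbb E_\mu\big[1_J(X)\,\mathbb E_\mu(|\psi_2(Q)|\mid P)^2\big]\Big)^{1/2},$$
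and likewise for quantity cells. By Jensen's inequality and Lemma 5.2, $\|\psi\|_{r(1+\beta/2)}\le C(1+\|\psi\|_r)$. Iterating from $r=2$ proves (12) for every finite $r$. The proof above then applies whenever $s>3r/(r-2)$ for some $r$, that is, whenever $s>3$.

### B.5 Proof of Proposition 4.5

*Part 1.* Take smooth compactly supported functions $g,k$ with $g(0)=0$ and $g(1)=k(0)=1$. Let $h=n^{-1/(2s+d)}$. Perturb the Gaussian linear model to
$$D(p,z')=-p+\zeta(z')g(p),\qquad\zeta(z')=c_0h^sk\big((z'-z)/h\big).$$
For small $c_0$ and large $M$, the assumptions hold and $1$ is central.

Given $(\tau,Z)$, the density of $(Q,P)$ is $\varphi(q+p-\zeta g(p),\,p-q-\tau)\,(2-\zeta g'(p))$, where $\varphi$ is the standard normal density on $\mathbb R^2$. Its Fisher information in $\zeta$ is bounded near zero. The squared Hellinger distance between the two sample laws is thus at most $Cc_0^2nh^{2s+d}=Cc_0^2$. The targets differ by $c_0h^s$, so Le Cam's two-point bound applies.

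*Part 2.* Choose $\xi\in\pi/2+2\pi\mathbb N$ with $2\log(48n)\le\xi^2\le C\log n$. Put $\zeta=c_0\xi^{-s-1}$ and $\tilde D(p)=-p+\zeta\sin(\xi p)$. This curve satisfies Assumptions 1 and 5.

In the Gaussian linear model, given $\tau$, the variables $P$ and $Q$ are independent normals with variance $1/2$, and $P$ has mean $\tau/2$. Add to both the number $t(\tau)$ that solves
$$2t=\zeta e^{-\xi^2/4}\sin\big(\xi(\tau/2+t)\big).$$
The solution exists by contraction, and $|t|\le e^{-\xi^2/4}$. The shifted data satisfy both conditional moment restrictions with curves $(\tilde D,S)$.

The Kullback–Leibler divergence between the two sample laws is at most $6ne^{-\xi^2/2}\le1/8$. Their total variation distance is therefore at most $1/4$, while the targets differ by $\zeta$. This proves the risk bound. Under the Gaussian linear model, an interval with uniform coverage $0.9$ contains both targets with probability at least $0.55$. This proves the length bound. ∎

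### B.6 Proof of Theorem 4.6

The argument in B.1, applied to each shifter, shows that $\mathcal R=0$ for observationally equivalent models.

We prove the inequality for an arbitrary law of $(Q,P)$. By symmetry, assume that $\pi=e^{\tilde a}/(e^{\tilde a}+\tilde b)$ is within $\epsilon_0$ of a constant $\pi_0$. Write $\theta^*=(a,b)$ and put
$$x=a-\tilde a,\qquad y=\log(b/\tilde b),\qquad E^2=\mathbb E[x(P)^2+y(Q)^2].$$
All constants here depend only on $\kappa$.

Differentiating the equilibrium equations gives $\partial_WQ=-k$ and $\partial_WP=e^ak$, where $k=\partial_WS/(e^a+b)$. Reweight the law of $(Q,P)$ in proportion to $k$. This changes $L^2$ norms only by constant factors. Under the new law, with errors measured in $L^2$,
$$\mathbb E[\tilde k/k\mid Q]=1+O(\mathcal R),\qquad\mathbb E[\tilde k/k\mid P]=e^x+O(\mathcal R).$$
The ratio $\tilde k/k$ is a function of $Q$ times
$$N=\frac{e^a+b}{e^{\til a}+\tilde b}=\pi e^x+(1-\pi)e^y .$$
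Put $R=N/\mathbb E[N\mid Q]$ and $\bar R=\mathbb E[R\mid P]$. Then $R=\tilde k/k+O(\mathcal R)$, so $\log\bar R=x+O(\mathcal R)$. Also $\|R-1\|_{L^2}\le CE$.

Jensen's inequality for the convex function $(t-1)\log t$ gives
$$\mathbb E[(R-1)\log R]\ge\mathbb E[(\bar R-1)\log\bar R]=\mathbb E[(R-1)\log\bar R]\ge\mathbb E[(R-1)x]-CE\mathcal R .$$
Since $\mathbb E[R\mid Q]=1$, this is equivalent to
$$\mathbb E\left[\frac{\operatorname{Cov}(N,\,x-\log N\mid Q)}{\mathbb E[N\mid Q]}\right]\le CE\mathcal R. \tag{15}$$

Let $N_0=\pi_0e^x+(1-\pi_0)e^y$. For fixed $y$, both $N_0$ and $x-\log N_0$ have derivatives in $x$ between $c$ and $C$. Their conditional covariance is therefore at least $c\operatorname{Var}(x\mid Q)$. Moreover,
$$|N-N_0|+|\log N-\log N_0|\le C\epsilon_0(|x|+|y|).$$
By Cauchy–Schwarz, (15) now gives $\mathbb E\operatorname{Var}(x\mid Q)\le C(\epsilon_0^2E^2+E\mathcal R)$. The same bound follows for $\mathbb E\operatorname{Var}(N\mid Q)$, and hence for $\mathbb E(R-1)^2$. Therefore
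$$\mathbb Ex^2\le C\,\mathbb E(\bar R-1)^2+C\mathcal R^2\le C\big(\epsilon_0^2E^2+E\mathcal R+\mathcal R^2\big).$$

For income, $\partial_IP=k'$ and $\partial_IQ=k'/b$, where $k'=\partial_ID/(1/b+e^{-a})$. This has the same form, with $P$ and $Q$ exchanged and $(e^a,b)$ replaced by $(1/b,e^{-a})$. The pass-through rate is unchanged, and $(x,y)$ becomes $(-y,-x)$. So $\mathbb Ey^2$ obeys the same bound. Adding the two bounds and taking $\epsilon_0$ small gives $E\le C\mathcal R$. ∎
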